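# How Many Scoring Rules Does It Take to Eliminate Sure Manipulation?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A voter who knows only that the voting method lies in some set can *surely manipulate* if one insincere ballot improves her outcome under every method in the set. Holliday and Pacuit showed that certain pairs of methods eliminate sure weak dominance manipulation for three candidates. We determine how far this phenomenon extends among positional scoring rules. For $n$ candidates and $m\ge 1600n$ voters, the least number of scoring rules that eliminates sure weak dominance manipulation is $2$ for $n=3$, $4$ for $n=4$, $\Theta(m\log m)$ for $n=5$, and $\Theta(nm^2)$ for $n\ge6$. Thus elimination is always possible, but from five candidates on, no finite set of scoring rules works for all electorates. If ties are instead broken by a known order, then for $n\ge5$ and $m\ge1600n$ there is a profile in which a single insincere ballot is profitable under every scoring rule at once.

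## 1 Introduction

With three or more candidates, every unanimous and non-dictatorial way of choosing a single winner sometimes rewards a voter for misreporting her preferences [8, 12]. The Duggan-Schwartz theorem [6] gives a similar conclusion for methods that allow ties. Both results concern a voter who knows which voting method is in use.

Holliday and Pacuit [10] proposed withholding this knowledge. The election designer announces only an *uncertainty set* of methods, and a cautious voter misreports only if she gains under all of them. They proved that four pairs of methods, including $\{\texttt{Borda},\texttt{Baldwin}\}$, eliminate such *sure* manipulation for three candidates and at least four voters, when sets of winners are compared by weak dominance [10, Theorems 3.6–3.7]. They also found arbitrarily large numbers of candidates and voters for which no combination drawn from ten standard methods does so [10, Proposition 3.12], and they called for further possibility and impossibility theorems.

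Their negative result concerns a short list of methods. It leaves open whether a designer could succeed with more uncertainty, and how much she would need. We answer both questions for a designer who is committed to adding up points but may conceal how many points each position earns. The restriction to a class of methods matters, since some very irresolute methods, such as the top cycle, resist weak dominance manipulation on their own [4].

Our findings, for $n\ge 3$ candidates and $m$ voters, are as follows.

1. *Possibility.* For all $n$ and $m$, an explicit set of at most $nm^2$ scoring rules admits no sure manipulation under weak, optimistic, or pessimistic dominance.
2. *Optimal size.* Under weak dominance and for $m\ge1600n$, the least size of such a set is $2$ for $n=3$, $4$ for $n=4$, $\Theta(m\log m)$ for $n=5$, and $\Theta(nm^2)$ for $n\ge6$. Under optimistic or pessimistic dominance it is $\Theta(m^2)$ for each fixed $n\ge7$ as $m\to\infty$.
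3. *Impossibility.* With a known tiebreaking order and $m\ge1600n$, the set of all scoring rules admits sure manipulation if and only if $n\ge5$.

The idea behind these results is that under Plurality a lie can only help a voter by promoting a candidate, while under Antiplurality it can only help by demoting one. Along a suitable path of rules between the two, the lie must fail somewhere. However, the other voters' ballots can confine the failure to a very thin set of rules, and the designer has to include a rule from every such set.

The closest earlier work besides [10] is that of Elkind and Erdélyi [7], who study the computational complexity of finding ballots that succeed under every rule on a given list. Our question is which lists leave no such ballot to find. Uncertain scoring vectors have been studied for winner determination [1, 13], and the view of scoring rules as mixtures of $k$-approval rules is familiar from Saari's work [11]. Immunity of a known scoring rule under uncertainty about the *votes* is studied in [2, 5]. To our knowledge, no bounds were known on the number of scoring rules needed to eliminate sure manipulation.

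Section 2 sets up the framework and three lemmas. Section 3 presents the main theorem. Sections 4 and 5 treat tiebreaking and the other dominance notions, and Section 6 concludes. Three longer proofs appear in the appendices.

## 2 Preliminaries

An *$(n,m)$-profile* assigns a strict linear order of $n\ge3$ candidates to each of $m$ voters. A *scoring vector* is a real vector $s$ with $1=s_1\ge s_2\ge\dots\ge s_n=0$. Every nonconstant nonincreasing vector can be normalized to this form. Each ballot gives $s_j$ points to the candidate in position $j$, and the *scoring rule* $f_s$ selects all candidates with the highest total. We identify a rule with its vector. Should two vectors define the same method, this does not affect the minima below.

For $1\le k\le n-1$, the *$k$-approval* vector $e_k$ consists of $k$ ones followed by zeros. So $e_1$ is Plurality and $e_{n-1}$ is Antiplurality.

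When discussing a manipulation, we name the candidates so that the manipulator's true ranking is $1\,2\cdots n$. Smaller numbers are therefore better. The next two definitions follow [10].

**Definition 2.1.** For nonempty sets $X,X'$ of candidates:

- $X'>^{weak}X$ iff $x\le w$ for all $x\in X'$ and $w\in X$, with at least one inequality strict;
- $X'>^{Opt}X$ iff $\min X'<\min X$;
- $X'>^{Pes}X$ iff $\max X'<\max X$.

**Definition 2.2.** Let $\Delta$ be one of these dominance notions. A *transition* is a pair of profiles $\mathbf P,\mathbf P'$ differing only in the manipulator's ballot, which is sincere in $\mathbf P$. It is *$\Delta$-profitable* for a method $f$ if $f(\mathbf P')>^\Delta f(\mathbf P)$. A set $S$ of methods is *susceptible to sure $\Delta$-manipulation for $(n,m)$* if some transition between $(n,m)$-profiles is $\Delta$-profitable for every member of $S$. Otherwise $S$ is *$\Delta$-immune*. An immune set with no nonempty immune proper subset *eliminates* sure $\Delta$-manipulation.

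Let $N^\Delta(n,m)$ be the least size of a $\Delta$-immune set of scoring rules. This is also the least size of a set of scoring rules that eliminates sure $\Delta$-manipulation. When $\Delta$ is omitted, we mean weak dominance. Note that a superset of an immune set is immune.

Given a transition, let $X(s)=f_s(\mathbf P)$ and $X'(s)=f_s(\mathbf P')$. Let $\pi(x)$ be the position of $x$ on the insincere ballot. The score of $x$ changes by
$$\delta_x(s)=s_{\pi(x)}-s_x .$$
Let $\mu(s)$ be the highest score in $\mathbf P'$ minus the highest score in $\mathbf P$. We drop the argument $s$ when it is clear. We call $(x,w)$ an *improving pair at $s$* if $x\in X'$, $w\in X$, $x<w$, and $\delta_x>\delta_w$.

**Lemma 2.3.** If $x\in X'$ and $w\in X$, then $\delta_w\le\mu\le\delta_x$, and $\delta_w=\delta_x$ only if $x,w\in X\cap X'$. Consequently:

1. if the transition is profitable at $s$ for any of the three dominance notions, then $(\min X',\max X)$ is an improving pair;
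2. if it is profitable at $s$ for weak dominance, then every $(x,w)\in X'\times X$ with $x<w$ is an improving pair.

*Proof.* The highest score in $\mathbf P'$ is the old score of $x$ plus $\delta_x$. So $\mu\le\delta_x$, with equality only if $x\in X$. Likewise $\mu\ge\delta_w$, with equality only if $w\in X'$.

Weak dominance forces $|X\cap X'|\le1$, which gives (2). Each of the three notions implies $\min X'<\max X$. Optimistic dominance implies $\min X'\notin X$, and pessimistic dominance implies $\max X\notin X'$. This gives (1). ∎

**Lemma 2.4.** Let $(x,w)$ be an improving pair at $s$.

1. We cannot have both $s_x=1$ and $s_w=0$.
2. If $s=e_j$, then either $w\le j<\pi(w)$ or $\pi(x)\le j<x$.
3. If $s=e_1$, then $\pi(x)=1$ and $2\le x\le n-1$. If $s=e_{n-1}$, then $\pi(w)=n$ and $2\le w\le n-1$.

*Proof.* If $s_x=1$ and $s_w=0$, then $\delta_x\le0\le\delta_w$, which proves (1). So at $e_j$, either $x,w\le j$ or $x,w>j$. In the first case $\delta_w<\delta_x\le0$, and in the second $\delta_x>\delta_w\ge0$. This proves (2), and (3) is a special case. ∎

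For lower bounds we need profiles with prescribed score differences. The use of cyclic blocks for this purpose is standard (see, e.g., [3]). The version below works for all scoring vectors simultaneously.

**Lemma 2.5.** Let $K$ be a proper subset of the candidates with $2\le|K|\le5$, and let $g\ge1$ be an integer. For each $x\in K$, let $\tau_x(s)$ be a sum of at most $g$ terms of the form $s_i-s_j$. For every $m\ge800gn$ there is an $(n,m)$-profile containing the ballot $1\,2\cdots n$ such that, for every scoring vector $s$:

1. the score of $x$ minus $\tau_x(s)$ is the same for all $x\in K$;
2. every candidate outside $K$ trails every member of $K$ by at least $3$ points.

*Proof.* Let $r=|K|$. A *block* consists of $r$ ballots on which $K$ is rotated cyclically through $r$ chosen positions, while the *outsiders* (the candidates not in $K$) stay in fixed positions. A block gives all members of $K$ the same score.

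Given $x\in K$ and positions $i\ne j$, take a block that uses $j$ but not $i$. This is possible since $r<n$. On the ballot with $x$ in position $j$, exchange $x$ with the outsider in position $i$. The modified block gives $x$ an extra $s_i-s_j$ relative to the rest of $K$.

Begin with $h$ ballots $1\,2\cdots n$, where $1\le h\le r$ and $h\equiv m\pmod r$. For each $x\in K$, use at most $h$ modified blocks with the term $s_n-s_x$ to cancel its score $hs_x$, and at most $g$ more to add $\tau_x$. Now (1) holds. We have used at most $5+25(5+g)\le155g$ ballots, so all scores lie in $[0,155g]$.

A *top block* is a block using positions $1,\dots,r$. It gives each member of $K$ at least as much as any outsider, and at least one point more than the outsider in last place. For each outsider, add $158g$ top blocks with that outsider last. Now (2) holds, and we have used at most $155g+790g(n-2)\le800gn$ ballots. Add further top blocks to reach exactly $m$. ∎

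Changing one ballot changes each score by at most $1$. So in these profiles no outsider wins, either before or after a transition.

## 3 Sure weak dominance manipulation

Our main result is the following.

**Theorem 3.1.** For $m\ge1600n$, with absolute implied constants,
$$N(n,m)=\begin{cases}2& n=3,\\ 4& n=4,\\ \Theta(m\log m)& n=5,\\ \Theta(nm^2)& n\ge6.\end{cases}$$

We have not optimized the constant $1600$, but $m$ must grow linearly with $n$. If $m\le n-3$, then in any transition at least two candidates are ranked last by nobody in either profile. Both lie in $X(e_{n-1})\cap X'(e_{n-1})$, so Antiplurality alone is immune.

### 3.1 Eliminating sure manipulation for any number of candidates

Let $F_m$ be the set of fractions in $[0,1]$ with denominator at most $m$. Define
$$s(k,t)=(\underbrace{1,\dots,1}_{k},t,0,\dots,0),\qquad S_{n,m}=\{s(k,t): 1\le k\le n-2,\ t\in F_m\}.$$
These rules lie on the path $e_1,e_2,\dots,e_{n-1}$, and $|S_{n,m}|\le nm^2$. We prove the following in Appendix A.

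**Theorem 3.2.** For all $n\ge3$ and $m\ge1$, the set $S_{n,m}$ is immune for $(n,m)$ under each of weak, optimistic, and pessimistic dominance.

In particular, the set of all scoring rules is immune for every $(n,m)$. The presence of the approval rules in $S_{n,m}$ is unavoidable.

**Proposition 3.3.** If $m\ge800n$, every set of scoring rules that is immune for $(n,m)$ contains $e_1,\dots,e_{n-1}$.

*Proof.* Apply Lemma 2.5 with $K=\{k,k+1\}$ and $\tau_k=\tau_{k+1}=0$, so that $X(s)=\{k,k+1\}$ for all $s$. Let the manipulator move $k$ to the top and $k+1$ to the bottom. Then $\delta_k-\delta_{k+1}=1-s_k+s_{k+1}$, which is positive unless $s=e_k$. So $X'(s)=\{k\}$ for all $s\ne e_k$. ∎

### 3.2 Cases where a fixed set of rules suffices

**Proposition 3.4.** For every $m$ and each dominance notion, $\{e_1,e_2\}$ is immune for $(3,m)$, and $\{e_1,e_2,e_3,(1,\frac12,\frac12,0)\}$ is immune for $(4,m)$.

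*Proof.* By Lemma 2.3, it suffices to show that no transition has an improving pair at every rule of the set. Suppose one does. By Lemma 2.4(3), the first and last candidates on the insincere ballot both lie in $\{2,\dots,n-1\}$. For $n=3$ this is impossible.

For $n=4$ there are two cases. If $2$ is first and $3$ is last, Lemma 2.4(2) leaves no improving pair at $e_2$. If $3$ is first and $2$ is last, then at $(1,\frac12,\frac12,0)$ we have $\delta_1=\delta_2=-\frac12$ and $\delta_3=\delta_4=\frac12$. Again there is no improving pair. ∎

The fourth rule cannot be dropped.

**Example 3.5.** For $m\ge8$, write $m=h+1+2j$ with $h\in\{1,2\}$ and $j\ge3$. Take the following $(4,m)$-profile, where the top row gives numbers of voters.

| $h$ | $1$ | $j$ | $j$ |
|:-:|:-:|:-:|:-:|
| 1 | 2 | 3 | 4 |
| 2 | 1 | 1 | 2 |
| 3 | 4 | 2 | 1 |
| 4 | 3 | 4 | 3 |

Let a voter in the first column submit $3\,1\,4\,2$. The winning set changes from $\{3,4\}$ to $\{3\}$ under $e_1$, and from $\{1,2\}$ to $\{1\}$ under both $e_2$ and $e_3$. So $\{e_1,e_2,e_3\}$ is not immune.

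Propositions 3.3 and 3.4 and Example 3.5 prove Theorem 3.1 for $n=3$ and $n=4$.

### 3.3 Cases where the number of rules must grow

With five candidates, we can improve on Theorem 3.2 by using a different path for different insincere ballots. The proof is in Appendix B.

**Theorem 3.6.** For $m\ge2$, $N(5,m)=O(m\log m)$.

We now show that Theorem 3.6 is optimal, and that Theorem 3.2 is optimal for $n\ge6$. We construct elections with two separate races, $a$ against $b$ and $c$ against $d$. The manipulator helps the better candidate in each race, and the scoring vector determines which race decides the election.

Let $n\ge5$ and $2\le k\le n/2$, so that $k+2\le n-1$. Put
$$a=k-1,\qquad b=k,\qquad c=k+1,\qquad d=k+2 .$$
The insincere ballot begins with $c\,a$ if $k=2$ and with $a\,c$ if $k\ge3$. It keeps $d$ in position $k+2$, puts $b$ last, and is otherwise arbitrary. Writing $\lambda=s_{k-1}-s_k$, we have
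$$\delta_a=\begin{cases}-\lambda&k=2,\\ 1-s_{k-1}&k\ge3,\end{cases}\qquad \delta_b=-s_k,\qquad \delta_c\ge\lambda,\qquad\delta_d=0. \tag{1}$$
For integers $q\ge1$ and $0\le p\le q/2$, define
$$G=1+s_2-s_{n-1}\in[1,2],\qquad D=pG-2q\lambda .$$
The next lemma is proved in Appendix C.

**Lemma 3.7.** If $m\ge800n+37q$, there is a transition between $(n,m)$-profiles, using the ballot above, with the following properties for every scoring vector. All winners in both profiles lie in $\{a,b,c,d\}$, and the scores relative to that of $d$ are:

| | $a$ | $b$ | $c$ | $d$ |
|:-:|:-:|:-:|:-:|:-:|
| $\mathbf P$ | $D$ | $D$ | $-\delta_c$ | $0$ |
| $\mathbf P'$ | $D+\delta_a$ | $D+\delta_b$ | $0$ | $0$ |

**Lemma 3.8.** This transition is profitable at every $s$ that does not satisfy
$$0\le D\le-\delta_a. \tag{2}$$

*Proof.* Case 1: $D<0$. Then $\lambda>0$, so $\delta_c>0$ and $X=\{d\}$. The set $X'$ omits $b$, and it contains $c$ if it contains $d$. Hence $X'>^{weak}\{d\}$.

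Case 2: $D\ge0$ and $D+\delta_a>0$. From $D\ge0$ we get $b\in X$ and $\lambda\le pG/(2q)\le\frac12$. If $k\ge3$, then $\delta_a-\delta_b=1-\lambda>0$. If $k=2$, then $D>\lambda\ge0$, so in fact $\lambda<\frac12$ and $\delta_a-\delta_b=1-2\lambda>0$. In either case $X'=\{a\}$. Since $b\in X\subseteq\{a,b,c,d\}$, we have $X'>^{weak}X$. ∎

*Proof of Theorem 3.1 for $n\ge5$.* The upper bounds are Theorems 3.2 and 3.6. For the lower bounds, let $Q=\lfloor m/74\rfloor$. As $m\ge1600n$, Lemma 3.7 applies to every $q\le Q$. So an immune set contains a solution of (2) for each admissible triple $(k,p,q)$ with $q\le Q$. We find many triples no two of which share a solution.

Case 1: $n=5$. Here $k=2$, and (2) says that
$$\frac{\lambda}{G}\in\Big[\frac{p}{2q+1},\frac p{2q}\Big].$$
Let $q$ range over the integers in $(Q/2,Q]$, and let $p$ range over the powers of $2$ in $[1,Q/4]$. For fixed $p$, these intervals are disjoint and lie in $[\frac p{2Q+1},\frac p{Q+1}]$. The latter ranges are disjoint for different $p$, since $\frac{2p}{2Q+1}>\frac p{Q+1}$. This gives $\Omega(Q\log Q)$ disjoint intervals.

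Case 2: $n\ge6$. Let $3\le k\le n/2$, and let $p/q\in(0,\frac12]$ be in lowest terms. By (1), condition (2) says that $s_{k-1}=1$ and $D=0$. Then $\lambda=pG/(2q)>0$. So a solution $s$ determines $k$, as the first position worth less than $1$. It then determines $p/q=2\lambda/G$.

There are $\lfloor n/2\rfloor-2\ge n/7$ choices of $k$. There are $\Omega(Q^2)$ choices of $p/q$, because $\sum_{q\le Q}\varphi(q)\sim3Q^2/\pi^2$ for Euler's totient $\varphi$ [9, Theorem 330]. So an immune set has $\Omega(nm^2)$ members. ∎

## 4 Sure manipulation with known tiebreaking

For a linear order $L$ on the candidates, let $f_{s,L}$ select the $L$-first member of the winning set of $f_s$. For these resolute methods the three dominance notions coincide. Holliday and Pacuit showed that concealing $L$ protects `Borda` with three candidates [10, Proposition 3.2]. We now conceal $s$ and reveal $L$.

**Example 4.1.** Let $L$ be $b\,a\,c\,d\,e$, and consider this $(5,6)$-profile, where the top row names the voters.

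| 1 | 2 | 3 | 4 | 5 | 6 |
|:-:|:-:|:-:|:-:|:-:|:-:|
| $a$ | $d$ | $d$ | $b$ | $c$ | $e$ |
| $b$ | $a$ | $a$ | $c$ | $d$ | $b$ |
| $c$ | $b$ | $c$ | $d$ | $e$ | $a$ |
| $d$ | $e$ | $e$ | $a$ | $b$ | $c$ |
| $e$ | $c$ | $b$ | $e$ | $a$ | $d$ |

Let voter 1 submit $c\,a\,e\,d\,b$. After subtracting $s_1+\dots+s_5$, the scores of $a,b,c,d,e$ change from
$$(s_2,\ s_2,\ s_3,\ 1,\ s_4-s_2)\quad\text{to}\quad(2s_2-1,\ 0,\ 1,\ 1,\ s_3+s_4-s_2).$$
If $s_2<1$, the winner changes from $d$ to $c$. If $s_2=1$, it changes from $b$ to $a$. So voter 1 gains under every scoring rule.

**Theorem 4.2.** Let $m\ge1600n$, and let $L$ be any tiebreaking order. The set $\{f_{s,L}: s\text{ a scoring vector}\}$ is susceptible to sure manipulation for $(n,m)$ if and only if $n\ge5$.

*Proof.* Suppose the winner under $f_{s,L}$ changes from $w$ to $x<w$. Then $x$ and $w$ cannot both lie in $X\cap X'$, since $L$ would prefer the same one both times. By Lemma 2.3, $(x,w)$ is an improving pair. For $n\le4$, the proof of Proposition 3.4 shows that no transition has an improving pair at every $s$.

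For $n\ge5$, choose the manipulator's true ranking so that, under our naming convention, $L$ begins $2\,1\,3\,4$. Apply Lemma 3.7 with $k=2$, $p=0$, and $q=1$, so that $D=-2\lambda$. If $\lambda>0$, then $X=\{4\}$ and $X'=\{3,4\}$, and the winner changes from $4$ to $3$. If $\lambda=0$, then $2\in X$ and $X'=\{1,3,4\}$, and the winner changes from $2$ to $1$. ∎

## 5 Sure optimistic and pessimistic manipulation

By computer search for $(3,6)$, Holliday and Pacuit refuted the analogue of the Duggan-Schwartz theorem for sets of methods [10, Example 3.10]. Theorem 3.2 refutes it for every $n\ge3$ and $m\ge\max(3,n-1)$, because in this range all scoring rules satisfy that theorem's two hypotheses.

- They are *non-imposed*: $x$ wins alone if everyone ranks $x$ first and every other candidate is ranked last by someone.
- They have *no nominator*: a voter's favorite loses if all other voters rank it last and agree on their first choice.

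Here too, quadratically many scoring rules are needed.

**Theorem 5.1.** For each fixed $n\ge7$, both $N^{Opt}(n,m)$ and $N^{Pes}(n,m)$ are $\Theta(m^2)$ as $m\to\infty$.

*Proof.* The upper bound is Theorem 3.2. For the lower bound, take integers $0<p<q\le m/(3200n)$. We apply Lemma 2.5 with $K=\{2,3,4,5,6\}$ and $g=4q$. Each entry in the $\mathbf P$ rows below is a sum of at most $2q+2p+1\le g$ terms $s_i-s_j$, so the lemma realizes these rows up to a common summand.

*Optimists.* Put $E=qs_5-p$. The manipulator exchanges candidate $5$ with $1$, and candidate $4$ with $n$.

| | 2 | 3 | 4 | 5 | 6 |
|:-:|:-:|:-:|:-:|:-:|:-:|
| $\mathbf P$ | $2E-s_4$ | $E$ | $2E$ | $s_5-1$ | $0$ |
| $\mathbf P'$ | $2E-s_4$ | $E$ | $2E-s_4$ | $0$ | $0$ |

If $E>0$, then $s_4>0$, so $X=\{4\}$, while $X'$ contains $2$ or $3$. If $E<0$, then $s_5<1$, so $X=\{6\}$ and $X'=\{5,6\}$. Hence an $Opt$-immune set contains a vector with $s_5=p/q$.

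*Pessimists.* Put $E=p-qs_4$. The manipulator exchanges candidate $4$ with $1$, and candidate $3$ with $n$.

| | 2 | 3 | 4 | 5 | 6 |
|:-:|:-:|:-:|:-:|:-:|:-:|
| $\mathbf P$ | $0$ | $0$ | $2E+s_4-1$ | $E$ | $2E+s_4-1$ |
| $\mathbf P'$ | $0$ | $-s_3$ | $2E$ | $E$ | $2E+s_4-1$ |

If $E<0$, then $s_3>0$, so $X=\{2,3\}$ and $X'=\{2\}$. If $E>0$, then $s_4<1$, so $X'=\{4\}$, while $X$ contains $5$ or $6$. Hence a $Pes$-immune set contains a vector with $s_4=p/q$.

For fixed $n$, there are $\Omega(m^2)$ distinct values of $p/q$. ∎

## 6 Conclusion

Concealing the scoring vector eliminates sure manipulation for any number of candidates, provided that ties are left unresolved. Under weak dominance, the economy of Holliday and Pacuit's three-candidate results extends to four candidates and no further. Beyond that, the set of scoring rules must grow with the electorate. With a known tiebreaking order and a large electorate, no set of scoring rules is enough.

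We have not determined the leading constants in Theorem 3.1. For optimists and pessimists, the cases $n=5,6$ and the dependence on $n$ also remain open. Finally, our lower bounds concern scoring rules only. It would be interesting to know whether they survive when iterative methods such as `Baldwin` and `Coombs` may be added to the uncertainty set.

## A Proof of Theorem 3.2

Fix a dominance notion, and suppose some transition is profitable throughout $S_{n,m}$. For $s\in S_{n,m}$, let $x(s)=\min X'(s)$ and $w(s)=\max X(s)$. These form an improving pair by Lemma 2.3.

For $s=s(k,t)$, call $(k,t)$ *high* if $x(s)\le k$, and *low* if $w(s)\ge k+2$. At least one of these holds, since $x(s)<w(s)$. By Lemma 2.4(1), they do not both hold. So $w(s)\le k+1$ in the high case, and $x(s)\ge k+1$ in the low case.

**Claim 1:** if $t<t'$ are consecutive in $F_m$, then $X(s(k,t))$ meets $X(s(k,t'))$, and likewise for $X'$.

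In either profile, the difference between two candidates' scores at $s(k,u)$ has the form $\alpha+\beta u$, with $\alpha,\beta$ integers and $|\beta|\le m$. It is therefore identically zero or has no root in $(t,t')$. So the winning set is constant for $u\in(t,t')$. By continuity, its members also win at both endpoints.

**Claim 2:** for fixed $k$, the pairs $(k,t)$ are all high or all low.

Otherwise two consecutive fractions give a high vector $h$ and a low vector $l$. We have $X(h)\subseteq\{1,\dots,k+1\}$ and $X'(l)\subseteq\{k+1,\dots,n\}$.

Case 1: optimistic dominance. Every member of $X(l)$ exceeds $x(l)\ge k+1$. So $X(l)$ misses $X(h)$, contradicting Claim 1.

Case 2: pessimistic dominance. Every member of $X'(h)$ is less than $w(h)\le k+1$. So $X'(h)$ misses $X'(l)$, contradicting Claim 1.

Case 3: weak dominance. Now $X(l)\subseteq\{k+1,\dots,n\}$ and $X'(h)\subseteq\{1,\dots,k+1\}$. Claim 1 forces $k+1\in X(h)$ and $k+1\in X'(l)$, so $w(h)=k+1=x(l)$. Candidate $x(h)$ already receives $1$ point from the sincere ballot under $h$, and $w(l)$ receives $0$ under $l$. Hence
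$$\delta_{k+1}(h)<\delta_{x(h)}(h)\le0\qquad\text{and}\qquad\delta_{k+1}(l)>\delta_{w(l)}(l)\ge0 .$$
The insincere ballot thus moves candidate $k+1$ both down and up, a contradiction. This proves Claim 2.

Since $s(1,0)=e_1$, Lemma 2.4(3) shows that $(1,0)$ is low. Suppose $(k,0)$ is low. By Claim 2, so is $(k,1)$. As $s(k,1)=e_{k+1}$, this means $w(e_{k+1})\ge k+2$, and Lemma 2.4(1) then gives $x(e_{k+1})\ge k+2$. If $k<n-2$, it follows that $(k+1,0)$ is low. By induction we reach $k=n-2$ and obtain $x(e_{n-1})\ge n$. This contradicts $x(e_{n-1})<w(e_{n-1})$. ∎

## B Proof of Theorem 3.6

Let $\rho=1+1/(2m)$, and let $R$ be the least integer with $\rho^R>m$. Then $R=O(m\log m)$. Put $U=\{\rho^{-R},\dots,\rho^{-1},1\}$ and
$$S=\{e_2,e_3\}\cup\{(1-u)e_j+ue_i:\ j\in\{2,3\},\ i\in\{1,4\},\ u\in U\}.$$
We have $|S|\le4R+6$ and $e_1,e_4\in S$. Suppose some transition between $(5,m)$-profiles is profitable throughout $S$. By Lemma 2.4(3), $\pi(1)\ne1$ and $\pi(5)\ne5$. Let $j=3$ if $\pi(3)\le3$, and let $j=2$ otherwise.

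**Claim 1:** there is exactly one improving pair at $e_j$, and it is $(1,2)$ or $(4,5)$.

Apply Lemma 2.4(2) to an improving pair $(x,w)$. If $w\le j<\pi(w)$, the choice of $j$ excludes $w=3$, so the pair is $(1,2)$. If $\pi(x)\le j<x$, the choice of $j$ excludes $x=3$, so the pair is $(4,5)$. They cannot both occur, since $4\in X'$ and $2\in X$ would violate weak dominance. This proves Claim 1.

We now define a path $s^u$ and a function $\psi$ on $[0,1]$ according to which pair occurs.

Case 1: the pair is $(1,2)$. Let $s^u=(1-u)e_j+ue_1$ and $\psi(u)=-\mu(s^u)$. Along this path $\delta_1\le-u$, because $\pi(1)\ne1$. Also $\delta_w\ge0$ for all $w\ge3$: either $s^u_w=0$, or $w=j=3$ and $\pi(3)\le3$. So by Lemma 2.3, an improving pair $(x,w)$ at $s^u$ gives $\psi(u)\ge u$ if $x=1$, and $\psi(u)\le0$ otherwise.

Case 2: the pair is $(4,5)$. Let $s^u=(1-u)e_j+ue_4$ and $\psi(u)=\mu(s^u)$. Along this path $\delta_5\ge u$, because $\pi(5)\ne5$. Also $\delta_x\le0$ for all $x\le3$: either $s^u_x=1$, or $x=3$, $j=2$, and $\pi(3)>3$. So an improving pair $(x,w)$ at $s^u$ gives $\psi(u)\ge u$ if $w=5$, and $\psi(u)\le0$ otherwise.

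In both cases, every $u\in U$ satisfies $\psi(u)\ge u$ or $\psi(u)\le0$. By Lemma 2.4(3), $\psi(1)\le0$.

**Claim 2:** $\psi$ is $m$-Lipschitz, and $\psi(u_0)\ge u_0$ for $u_0=\rho^{-R}$.

Every score in either profile is affine in $u$. The slopes all lie in $[-m,0]$ in Case 1 and in $[0,m]$ in Case 2. The same bounds hold for the slopes of the two maximum scores, so their difference is $m$-Lipschitz.

Scores at $e_j$ are integers, and $u_0<1/m$. So passing from $e_j$ to $s^{u_0}$ changes the difference between any two scores by less than $1$. Hence $X(s^{u_0})\subseteq X(e_j)$ and $X'(s^{u_0})\subseteq X'(e_j)$. By Lemma 2.3(2), an improving pair at $s^{u_0}$ is also one at $e_j$. It is therefore the pair of Claim 1, which gives $\psi(u_0)\ge u_0$. This proves Claim 2.

Finally, if $u,\rho u\in U$ and $\psi(u)\ge u$, then
$$\psi(\rho u)\ge u-m(\rho-1)u=u/2>0,$$
and so $\psi(\rho u)\ge\rho u$. By induction $\psi(1)\ge1$, contradicting $\psi(1)\le0$. ∎

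## C Proof of Lemma 3.7

Let $K=\{a,b,c,d\}$. We build $\mathbf P$ from three groups of voters.

**Group 1** consists of $p$ copies of the two ballots $a\,b\cdots c\,d$ and $b\,a\cdots d\,c$. Each copy gives $a$ and $b$ the score $1+s_2$, and gives $c$ and $d$ the score $s_{n-1}$. The difference is $G$. An outsider receives at most $2s_3$, which is no more than $a$ receives.

**Group 2** consists of $q$ copies of a list of $36$ ballots. Four of them fill positions $k-1,\dots,k+2$ with
$$c\,a\,b\,d,\qquad c\,a\,d\,b,\qquad d\,b\,a\,c,\qquad d\,b\,c\,a .$$
These give $a$ and $b$ the score $2s_k+s_{k+1}+s_{k+2}$, and give $c$ and $d$ exactly $2\lambda$ more. On these four ballots, an outsider gains at most $4(1-s_{k+2})$ on $a$.

The other $32$ ballots form eight top blocks for $K$, as in the proof of Lemma 2.5. Four blocks list the outsiders in one order, and four list them in the reverse order. So each outsider occupies a position $j\ge(n+5)/2\ge k+2$ in at least four blocks. In each of those blocks, $a$ gains
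$$s_1+s_2+s_3+s_4-4s_j\ \ge\ 1-s_j\ \ge\ 1-s_{k+2}$$
on that outsider. In the other blocks $a$ loses nothing. Thus no outsider outscores $a$ in Group 2.

**Group 3** consists of the remaining voters. The first two groups contain $2p+36q\le37q$ voters, so at least $800n$ remain. Apply Lemma 2.5 with $g=1$, $\tau_a=\tau_b=\tau_d=0$, and $\tau_c=s_c-s_{\pi(c)}=-\delta_c$. The manipulator is a voter in this group with the ballot $1\,2\cdots n$.

Summing over the groups, $a$ and $b$ lead $d$ by $pG-2q\lambda=D$, and $c$ trails $d$ by $\delta_c$. This is the row for $\mathbf P$. Adding the changes $\delta_a,\delta_b,\delta_c$, and $\delta_d=0$ gives the row for $\mathbf P'$. Every outsider trails $a$ by at least $3$ points in $\mathbf P$, and hence by at least $1$ in $\mathbf P'$. So no outsider wins in either profile. ∎
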